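# The possible convergence rates of a neural network for smooth convex optimization problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines the possible convergence rates of the distance-penalty neural network of Qin, Liu, Xue and Wang, for a compact feasible set and a sufficiently large penalty parameter. Let the objective be a maximum of finitely many $C^\infty$ convex functions, and let the constraints be $C^\infty$ convex inequalities satisfying Slater's condition. Neither subanalyticity nor a Łojasiewicz inequality is assumed. We prove that every nonconstant state behaves in one of four ways: it reaches its limit in finite time with nonzero velocity; its error is asymptotic to a nonzero vector times $e^{-\mu t}$; its error is asymptotic to a nonzero vector times one of $t^{-1/2},t^{-1/4},t^{-1/6},\dots$; or it converges more slowly than every power of $t$. The last behavior is absent exactly when the Łojasiewicz inequality holds at all optimal solutions. The Łojasiewicz exponent is then one of $0,\frac12,\frac34,\frac56,\dots$, and the rate it predicts is attained from an open set of initial points. For real-analytic data Slater's condition is unnecessary. Exact asymptotics with rational exponents are obtained under a hypothesis weaker than subanalyticity.

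**Keywords:** Nonsmooth convex optimization, neurodynamic approach, exact convergence rate, Łojasiewicz exponent, order of contact.

## 1. Introduction

We study the problem

$$\text{minimize } f(x)\quad\text{subject to } x\in\Omega, \tag{1}$$

where $f:\mathbb R^n\to\mathbb R$ is convex and $\Omega$ is nonempty, compact and convex. Building on Forti et al. (2006), Qin et al. (2016) proposed to solve (1) by the network

$$\sigma\dot x(t)\in-\partial f(x(t))-\lambda\,\partial d_\Omega(x(t)), \tag{2}$$

where $d_\Omega$ is the distance to $\Omega$ and $\sigma,\lambda>0$.

Their main result, Theorem 4.1, assumes that $f$ and $\Omega$ are subanalytic and uses the nonsmooth Łojasiewicz inequality of Bolte et al. (2007). Let $\theta$ be the Łojasiewicz exponent at the limit of a state. Convergence takes finite time if $\theta<1/2$, is at least exponential if $\theta=1/2$, and is $O(t^{-(1-\theta)/(2\theta-1)})$ if $\theta>1/2$. They also study $\theta$ for quadratic programs over a polytope, and over a ball when the solution is interior. These estimates are upper bounds, and they leave open which rates really occur.

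Two lines of research bear on this question. The first bounds the exponent through error bounds; see Wang & Pang (1994) for convex quadratic systems and Borwein et al. (2014) for convex polynomial systems. Recently the optimal worst-case Hölder exponent $d^{-n}$ in degree $d$ was established in arXiv:2612.36997.

The second line describes single trajectories. Kurdyka et al. (2000) proved that convergent analytic gradient trajectories have a limiting direction, and Choi & Hung (2024) obtained exact rates with rational exponents. Do et al. (2026) proved the existence of the limiting direction for $C^1$ potentials definable in any o-minimal structure. Non-oscillation for definable potentials is proved in arXiv:2612.33902, which also reports a version for subgradient trajectories in polynomially bounded structures. Outside these classes, Daniilidis et al. (2022) constructed, for each finite $k$, a convex $C^k$ function which satisfies the Łojasiewicz inequality and has spiraling trajectories.

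We show that for network (2) smoothness can replace subanalyticity, and that it restricts the rates much further.

- Theorem 4.1 gives exact asymptotics of the state and its velocity when the penalized objective is subanalytic only up to an error $O(\|x-\tilde x\|^K)$ at the limit $\tilde x$. The only exceptions are states that decay no faster than $t^{-1/(K-2)}$. It implies the rate theorem of Qin et al. (2016).
- Theorem 4.2 treats smooth convex data under Slater's condition. The order of a state, which governs its rate, must be a product of even integers, namely orders of contact of the data with their tangent lines.
- Theorem 4.3 is a converse for $C^\infty$ data of this kind. If every state converges at some power rate or faster, then the Łojasiewicz inequality holds, its exponent is given by such a product, and the resulting rate is attained.

For purely subanalytic data, Theorem 4.1 is close to the trajectory results above. The contribution is the removal of that hypothesis, together with Theorems 4.2 and 4.3. To our knowledge the restriction in Theorem 4.2 is new even for polynomial programs.

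Three ideas are borrowed. The quotient of the objective by a power of the distance is the control function of Kurdyka et al. (2000), which Choi & Hung (2024) used with perturbations. Lemma 3.1(i) is a form of the self-contraction of convex gradient curves (Manselli & Pucci (1991); Daniilidis et al. (2010)). Estimate (20) is a version of the normal form of Schulz (1991) for convex functions of finite type.

Section 2 collects known facts. Section 3 introduces the assumptions and the basic properties of the network. Section 4 gives the results and examples, and Section 5 concludes. The longer proofs are in the Appendix.

## 2. Preliminaries

The letters $c,C$ denote positive constants that may change. We write $A\asymp B$ if $cB\le A\le CB$, and $A\sim B$ if $A/B\to1$.

### 2.1. Nonsmooth analysis

For a convex function $\Phi:\mathbb R^n\to\mathbb R$, let $\partial^0\Phi(x)$ be the element of least norm of $\partial\Phi(x)$.

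**Lemma 2.1** (Brezis (1973), Theorems 3.1 and 3.2). *For each initial point, $\dot x\in-\partial\Phi(x)$ has a unique solution on $[0,\infty)$. It is Lipschitz. Its right derivative, denoted by $\dot x(t)$, exists and equals $-\partial^0\Phi(x(t))$ for every $t$. The speed $\|\dot x(t)\|$ is nonincreasing, and $\frac{d}{dt}\Phi(x(t))=-\|\dot x(t)\|^2$ almost everywhere (a.e.).*

The subgradient inequality gives, for each $y\in\mathbb R^n$,

$$\frac{d}{dt}\,\frac12\|x(t)-y\|^2\le\Phi(y)-\Phi(x(t))\quad\text{a.e.} \tag{3}$$

### 2.2. Distance function

Let $\pi_S$ be the projection onto a closed convex set $S$. Outside $S$, the function $d_S$ has gradient $(x-\pi_Sx)/d_S(x)$. We use the following classical bound, where $s_+=\max\{s,0\}$ and an empty maximum is $0$.

**Lemma 2.2.** *Let $L$ be an affine subspace and $S=\{x\in L:\psi_j(x)\le0\ \forall j\}$, with finitely many convex $\psi_j$. If $\hat x\in L$ and $\psi_j(\hat x)\le-\delta<0$ for all $j$, then*
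$$d_S(y)\le\delta^{-1}\|y-\hat x\|\max_j\psi_j(y)_+\qquad(y\in L).$$

PROOF. Put $\varepsilon=\max_j\psi_j(y)_+$ and $s=\varepsilon/(\varepsilon+\delta)$. Then $(1-s)y+s\hat x\in S$. ∎

### 2.3. Subanalytic sets and the Łojasiewicz inequality

In the proofs, "subanalytic" means globally subanalytic. This class contains all semialgebraic sets and all compact subanalytic sets. We use the following facts (van den Dries & Miller (1996)).

- The class is closed under first-order definitions, in particular under closures, infima and suprema.
- A subanalytic family of nonempty sets has a subanalytic selection.
- A subanalytic subset of $\mathbb R$ is a finite union of points and intervals.
- A subanalytic function on $(0,\delta)$ has a convergent Puiseux expansion at $0$. Thus it vanishes near $0$, or is asymptotic to a nonzero multiple of a rational power.

Let $\Phi\ge0$ be convex, with zero set $M\neq\emptyset$. The *Łojasiewicz inequality* holds at $z\in M$ with exponent $\theta\in[0,1)$ if $\Phi(x)^\theta\le C\|\partial^0\Phi(x)\|$ for all $x\notin M$ near $z$. The infimum of these $\theta$ is denoted by $\theta_z$.

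**Lemma 2.3** (Bolte et al. (2017), Theorem 5). *The Łojasiewicz inequality holds at $z$ with exponent $\theta$ if and only if $\Phi\ge c\,d_M^{1/(1-\theta)}$ near $z$.*

## 3. Problem formulation and neural network model

After rescaling time we take $\sigma=1$. Let $f^*$ be the optimal value of (1) and $M$ its set of optimal solutions. Throughout the paper,

$$\lambda>\lambda_0:=\max\{\|\xi\|:\xi\in\partial f(y),\ y\in\Omega\},\qquad \Phi=f-f^*+\lambda d_\Omega .$$

This condition on $\lambda$ follows from the one in Qin et al. (2016). A *state* is a solution of (2), that is, of $\dot x\in-\partial\Phi(x)$. The subgradient inequality at $\pi_\Omega x$ gives

$$\Phi(x)\ge\Phi(\pi_\Omega x)+(\lambda-\lambda_0)d_\Omega(x). \tag{4}$$

Hence $\Phi\ge0$, with zero set $M$. The next statement is Theorems 3.2 and 3.3 of Qin et al. (2016), for arbitrary initial points.

**Proposition 3.1.** *Every state enters $\Omega$ in finite time, remains there, and converges to some $\tilde x\in M$. Its distance to each point of $M$ is nonincreasing, and*

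$$d_M(x(t))\le\|x(t)-\tilde x\|\le2d_M(x(t)). \tag{5}$$

PROOF. Let $x\notin\Omega$ and $\xi\in\partial f(x)$. Monotonicity of $\partial f$ between $x$ and $\pi_\Omega x$ gives $\langle\xi,\nabla d_\Omega(x)\rangle\ge-\lambda_0$. So $\frac d{dt}d_\Omega(x(t))\le\lambda_0-\lambda<0$ a.e. while the state is outside $\Omega$.

By (3), the distance to each point of $M$ is nonincreasing and $\int_0^\infty\Phi(x(t))\,dt<\infty$. The state therefore has a cluster point in $M$, and converges to it. Finally, $z=\pi_Mx(t)$ satisfies $\|\tilde x-z\|\le\|x(t)-z\|$, which gives (5). ∎

From now on states start outside $M$, since the others are constant. We write

$$r(t)=\|x(t)-\tilde x\|,\qquad T=\inf\{t:x(t)=\tilde x\}\in(0,\infty].$$

By (3), $r$ decreases strictly to $0$ on $[0,T)$.

**Lemma 3.1.** *Let $t'<t''$ and $D=\|x(t'')-x(t')\|$. Then:*

*(i) $\Phi(x(t''))\le\Phi(y)$ whenever $\|y-x(t')\|\le D/2$;*

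*(ii) $D^2\le(t''-t')\,\Phi(x(t'))$;*

*(iii) $D\,\|\dot x(t)\|\le\Phi(x(t'))$ for all $t\ge t''$.*

PROOF. If $\Phi(y)<\Phi(x(t''))$, then (3) gives $\|x(t'')-y\|<\|x(t')-y\|\le D/2$. This contradicts the triangle inequality, so (i) holds. Next, $\int_{t'}^{t''}\|\dot x\|\ge D$ and $\int_{t'}^{t''}\|\dot x\|^2\le\Phi(x(t'))$. Part (ii) follows by the Cauchy–Schwarz inequality, and (iii) by the monotonicity of the speed. ∎

We now introduce the two hypotheses of the paper. In both, $K\in\{3,4,\dots\}\cup\{\infty\}$.

**Definition 3.1.** For finite $K$, the function $\Phi$ is *subanalytic to order $K$* at $z\in M$ if there is a continuous subanalytic function $P$ on a closed ball about $z$ with $|\Phi(x)-P(x)|\le C\|x-z\|^K$. For $K=\infty$ this is required for every finite order.

If $f$ and $\Omega$ are subanalytic, we may take $P=\Phi$ for every order.

**Assumption $(S_K)$.** We have

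$$f=\max_{1\le i\le l}f_i,\qquad\Omega=\{x\in L:g_j(x)\le0,\ j=1,\dots,m\},$$

where $L$ is an affine subspace and the $f_i,g_j:\mathbb R^n\to\mathbb R$ are convex and of class $C^K$. Moreover, some $\hat x\in L$ satisfies $g_j(\hat x)<0$ for all $j$.

**Remark 1.** If the $g_j$ are real-analytic, the last condition can always be arranged. Replace $L$ by the affine hull of $\Omega$, and take $\hat x$ in the relative interior of $\Omega$. If $g_j(\hat x)=0$, then $g_j$ vanishes on $\Omega$ by convexity, and on $L$ by analyticity. Such a constraint can be deleted.

Under $(S_K)$ we list the functions $f_i-f^*$ and $g_j$ as $\phi_1,\dots,\phi_{l+m}$. Local Lipschitz continuity, (4) and Lemma 2.2 show that, on bounded sets,

$$\phi_i\le C\Phi\ \text{ in }\mathbb R^n,\qquad\Phi\le C\max_i(\phi_i)_+\ \text{ in }L. \tag{6}$$

**Lemma 3.2.** *Under $(S_K)$, $\Phi$ is subanalytic to order $K$ at each point of $M$.*

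PROOF. We may assume that $K$ is finite and that the point is $0$. Let $\tilde f_i,\tilde g_j$ be the Taylor polynomials of degree $K-1$, whose errors are at most $C_1\|y\|^K$ near $0$. Put $\tilde\Omega=\{y\in L:\tilde g_j(y)\le0\ \forall j\}$.

For small $y\in\tilde\Omega$, Lemma 2.2 gives $d_\Omega(y)=O(\|y\|^K)$. For small $y\in\Omega$, put $y'=(1-s)y+s\hat x$, where $s=C_1(2\|y\|)^K/\delta$ and $g_j(\hat x)\le-\delta<0$ for all $j$. Then $\|y'\|\le2\|y\|$ and $\tilde g_j(y')\le-s\delta+C_1(2\|y\|)^K=0$. Hence $d_{\tilde\Omega}(y)=O(\|y\|^K)$.

Both sets contain $0$, so their points nearest to $x$ have norm at most $2\|x\|$. Therefore $|d_\Omega(x)-d_{\tilde\Omega}(x)|=O(\|x\|^K)$, and we take $P=\max_i\tilde f_i-f^*+\lambda d_{\tilde\Omega}$. ∎

Suppose $0\in M$. For a linear subspace $V$ and a unit vector $v\in V$, define

$$w_v(r)=\min\{\Phi(y):y\in V,\ \|y-rv\|\le r/8\}. \tag{7}$$

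**Lemma 3.3.** *Let $\Phi$ be subanalytic to order $K$ at $0$. As $r\downarrow0$, either $w_v(r)\sim cr^{p_v}$ for a rational $p_v\in[1,K)$, or $w_v(r)=O(r^N)$ for every finite $N\le K$. In the second case we set $p_v=K$.*

PROOF. For finite $K$, replacing $\Phi$ by $P$ in (7) changes $w_v$ by $O(r^K)$ and produces a subanalytic function. Apply its Puiseux expansion. We have $p_v\ge1$ because $\Phi$ is locally Lipschitz. For $K=\infty$, apply this to each finite order. ∎

## 4. Exact convergence rates and examples

**Definition 4.1.** A state has *order* $p\ge1$ if there are $a>0$ and a unit vector $v$ such that, as $t\uparrow T$,

$$\frac{\Phi(x(t))}{r(t)^p}\to a,\qquad\frac{x(t)-\tilde x}{r(t)}\to v,\qquad\frac{\dot x(t)}{r(t)^{p-1}}\to-pa\,v,$$

and moreover:

- if $p<2$, then $T<\infty$ and $r(t)\sim\big(ap(2-p)(T-t)\big)^{1/(2-p)}$;
- if $p=2$, then $T=\infty$ and $r(t)\sim ce^{-2at}$;
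- if $p>2$, then $T=\infty$ and $r(t)\sim\big(ap(p-2)t\big)^{-1/(p-2)}$.

A state is *slow* if $t^\varepsilon r(t)\to\infty$ as $t\to\infty$, for every $\varepsilon>0$.

**Theorem 4.1.** *Let $\Phi$ be subanalytic to a finite order $K\ge3$ at the limit $\tilde x$ of a state. Exactly one of the following holds.*

*(A) The state has a rational order $p\in[1,K)$.*

*(B) $T=\infty$, $\Phi(x(t))=O(r(t)^K)$, and $r(t)\ge ct^{-1/(K-2)}$ for large $t$.*

*Consequently, if $\Phi$ is subanalytic to order $\infty$ at $\tilde x$, the state has a rational order or is slow.*

The proof is in Appendix 6.1.

**Remark 2.** Let $K=\infty$, and suppose the Łojasiewicz inequality holds at $\tilde x$ with exponent $\theta$. Lemma 2.3 and (5) give $\Phi(x(t))\ge c\,r(t)^{1/(1-\theta)}$ near $T$. This excludes (B) for large finite $K$. The state therefore has an order, and

$$p\le1/(1-\theta_{\tilde x}). \tag{8}$$

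For subanalytic data, (8) and Definition 4.1 give the three estimates in Theorem 4.1 of Qin et al. (2016).

Subanalytic data allow every rational order $p\ge1$, as $f(x)=|x|^p$ shows. For smooth convex data the situation is different.

**Definition 4.2.** Assume $(S_K)$ and let $z\in M$. Call $\phi_i$ *active* if $\phi_i(z)=0$. An integer $k$ with $2\le k<K$ is a *contact order* of $\phi_i$ at $z$ if, for some $v$ parallel to $L$ and some $\beta\ne0$,

$$\phi_i(z+sv)-\phi_i(z)-s\langle\nabla\phi_i(z),v\rangle\sim\beta s^k\qquad(s\to0).$$

By convexity, $k$ is even and $\beta>0$. Let $\Sigma(z)$ be the set of products of at most $\dim L$ contact orders of active functions, each index $i$ being used at most once. The empty product $1$ is included.

**Theorem 4.2.** *Assume $(S_K)$. Then Theorem 4.1 applies to every state, and every order $p<K$ belongs to $\Sigma(\tilde x)$. In particular, $p$ is $1$ or an even integer.*

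*Under $(S_\infty)$, each state satisfies exactly one of the following, where $b$ is a nonzero vector:*

*(i) $T<\infty$ and $x(t)=\tilde x+(T-t)(b+o(1))$ as $t\uparrow T$;*

*(ii) $x(t)=\tilde x+e^{-\mu t}(b+o(1))$ for some $\mu>0$;*

*(iii) $x(t)=\tilde x+t^{-1/(2j)}(b+o(1))$ for an integer $j\ge1$ with $2j+2\in\Sigma(\tilde x)$;*

*(iv) the state is slow.*

The key step is the next proposition, proved in Appendix 6.2. It says that a growth order outside $\Sigma$ can be raised without changing the direction of approach.

**Proposition 4.1.** *Assume $(S_K)$, $0\in M$ and $p\in[1,K)\setminus\Sigma(0)$. Let $V\subset L$ be a linear subspace. Suppose that $x_\nu\in V\setminus\{0\}$ satisfy*
$$x_\nu\to0,\qquad x_\nu/\|x_\nu\|\to v,\qquad\Phi(x_\nu)=O(\|x_\nu\|^p).$$
*Then there are $p'>p$ and a polynomial arc $\gamma(r)=rv+O(r^2)$ in $V$ with $\Phi(\gamma(r))=O(r^{p'})$ as $r\downarrow0$.*

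PROOF OF THEOREM 4.2. Theorem 4.1 applies by Lemma 3.2. Let $\tilde x=0$, and suppose the state has an order $p<K$ outside $\Sigma(0)$. For large $\nu$, let $x_\nu\in\Omega$ be the point of the state with norm $r_\nu=2^{-\nu}$.

Apply Proposition 4.1, with $V=L$, to a subsequence whose directions converge. Along it, $\|\gamma(r_\nu)-x_\nu\|=o(r_\nu)$, whereas $\|x_{\nu+1}-x_\nu\|\ge r_\nu/2$. Lemma 3.1(i) gives

$$c\,r_\nu^p\le\Phi(x_{\nu+1})\le\Phi(\gamma(r_\nu))\le Cr_\nu^{p'},$$

a contradiction. Cases (i)–(iii) correspond to $p=1$, $p=2$ and $p=2j+2$. ∎

**Theorem 4.3.** *Assume $(S_\infty)$. The following are equivalent:*

*(a) the Łojasiewicz inequality holds at every point of $M$;*

*(b) no state is slow.*

*When they hold, fix $z_0$ in the relative interior of $M$. There is $p_*\in\Sigma(z_0)$ with the following properties.*

1. *At every $z\in M$ we have $\theta_z=1-1/p_*$, and the inequality holds with this exponent.*
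2. *Every state has order at most $p_*$.*
3. *All states starting in some nonempty open subset of $\mathbb R^n$ have order exactly $p_*$.*

The proof is in Appendix 6.3. For real-analytic $f_i,g_j$, condition (a) holds by Bolte et al. (2007), and no constraint qualification is needed by Remark 1.

### 4.1. Convex polynomial and quadratic programming problems

An affine function has no contact order, and the contact orders of a polynomial do not exceed its degree. This gives the following consequence.

**Corollary 4.1.** *Let $\Omega=\{x:g_j(x)\le0\ \forall j\}$, and let $f$ and the $g_j$ be convex polynomials of degree at most $d$, of which $s$ are not affine. Then every state has an order. This order, as well as $p_*$, is a product of at most $\min\{n,s\}$ even integers not exceeding $d$.*

For a quadratic program with linear constraints, only (i) and (ii) of Theorem 4.2 occur. For $d\le4$ all orders are powers of two, so that the rate $t^{-1/4}$, for instance, is impossible.

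**Example 1.** Every product of $n$ positive even integers occurs in $\mathbb R^n$. Let $k_1,\dots,k_n$ be such integers, with product $p$. Following the chain examples of error bound theory (see Borwein et al. (2014)), consider

$$\text{minimize } x_n^{k_n}\quad\text{subject to } x_j^{k_j}\le x_{j+1}\ (j<n),\quad -1\le x_n\le1.$$

Here $M=\{0\}$. On $\Omega$ we have $f(x)\ge|x_j|^{k_j\cdots k_n}\ge|x_j|^p$ for each $j$. On the curve $x_{j+1}=x_j^{k_j}$, $j<n$, we have $f\sim\|x\|^p$ near $0$. By (4) and Lemma 2.3, $p_*=p$. Hence the states from an open set have order $p$.

### 4.2. Convex quadratic programming problems with sphere constraints

Qin et al. (2016) obtain the exponent $1/2$ at interior solutions of this problem. A different exponent can appear on the boundary.

**Theorem 4.4.** *Let $f$ be a convex quadratic function and $\Omega$ a closed ball of positive radius. Let $E$ be the set of minimizers of $f$ on $\mathbb R^n$. If $E$ has positive dimension and meets $\Omega$ in exactly one point, then the Łojasiewicz exponent is $3/4$, and $r(t)\sim ct^{-1/2}$ from an open set of initial points. In all other cases the exponent is $0$ or $1/2$.*

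PROOF. Corollary 4.1 gives $p_*\in\{1,2,4\}$. By (4) and Lemma 2.3, it suffices to examine the growth of $f$ on $\Omega$. Place the center of the ball at $0$.

Suppose $E\cap\Omega=\emptyset$. A solution $z$ then lies on the sphere, and $\nabla f(z)=-\kappa z$ with $\kappa>0$. On $\Omega$ we get $f(x)-f^*\ge\kappa\langle z,z-x\rangle\ge\frac\kappa2\|x-z\|^2$. Thus $p_*\le2$.

Otherwise $M=E\cap\Omega$ and $f-f^*\asymp d_E^2$. If $E$ is a point, then $d_M=d_E$. If $E$ meets the interior of $\Omega$, then Lemma 2.2, applied in $E$, gives $d_M\le Cd_E$ on $\Omega$. In both cases $p_*\le2$.

In the remaining case $M=\{z\}$, and $E$ contains a line $z+sv$ tangent to the sphere. The point $\pi_\Omega(z+sv)=z+sv+O(s^2)$ satisfies $f-f^*=O(s^4)$. Hence $p_*=4$. ∎

**Example 2.** Minimize $x_2^2$ over the disc $x_1^2+(x_2-1)^2\le1$. For $0<\beta(0)<\pi/2$, the curve $x=(\sin\beta,1-\cos\beta)$ with $\dot\beta=-2(1-\cos\beta)\sin\beta$ is a state. It satisfies $r(t)\sim(2t)^{-1/2}$, in agreement with $p=4$ and $a=1/4$.

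### 4.3. The role of the assumptions

**Example 3.** The restriction $p<K$ is needed. For any real $p>K$, the function $|x|^p$ is convex and $C^K$, and its states on $[-1,1]$ have order $p$.

**Example 4.** For real $p>1$, minimize $x_2$ over $\Omega_p=\{x:x_1\ge0,\ x_1^p\le x_2\le1\}$. States sliding along $x_2=x_1^p$ satisfy $\Phi\sim r^p$.

Every closed convex set is the zero set of a nonnegative $C^\infty$ convex function (Azagra & Ferrera (2002)). So Slater's condition cannot be removed from $(S_\infty)$.

For $p=3$ the set $\Omega_p$ is convex, and its defining polynomial inequalities are strictly feasible, yet the order is odd. So convexity of the functions $g_j$ cannot be replaced by convexity of $\Omega$.

## 5. Conclusions

For $C^\infty$ convex data under Slater's condition, the states of network (2) converge in finite time, exponentially, like $t^{-1/(2j)}$, or more slowly than every power. Slow states exist exactly when the Łojasiewicz inequality fails at some optimal solution. Otherwise the Łojasiewicz exponent lies in $\{0,\frac12,\frac34,\frac56,\dots\}$ and gives the exact largest order. We have not determined which of the smaller elements of $\Sigma(\tilde x)$ occur in a given problem.

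## 6. Appendix

### 6.1. The proof of Theorem 4.1

Let $\tilde x=0$. The two alternatives are clearly incompatible.

**Step 1: a two-sided estimate.** Choose a finite $1/8$-net of the unit sphere, and define $w_v$ for its points by (7) with $V=\mathbb R^n$. For large $\nu$, let $t_\nu$ be the time at which $r=r_\nu=2^{-\nu}$. Put $h_\nu=\Phi(x(t_\nu))$, and choose a net point $v_\nu$ within $1/8$ of $x(t_\nu)/r_\nu$.

The ball that defines $w_{v_\nu}(r_\nu)$ contains $x(t_\nu)$ and has diameter $r_\nu/4$. Also $\|x(t_{\nu+1})-x(t_\nu)\|\ge r_\nu/2$. Lemma 3.1(i) yields

$$w_{v_{\nu+1}}(r_{\nu+1})\le h_{\nu+1}\le w_{v_\nu}(r_\nu). \tag{9}$$

Since the net is finite, (9) and Lemma 3.3 force $p_{v_{\nu+1}}\ge p_{v_\nu}$ for large $\nu$. So $p_{v_\nu}$ is eventually equal to a constant $p$.

If $p=K$, then $h_\nu=O(r_\nu^K)$, and hence $\Phi(x(t))=O(r(t)^K)$. Lemma 3.1(ii) gives $t_{\nu+1}\ge cr_\nu^{2-K}$, so $T=\infty$. For $t\in[t_{\nu+1},t_{\nu+2}]$ we obtain $r(t)\ge r_\nu/4\ge ct^{-1/(K-2)}$. This is (B).

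Assume now that $p<K$. Then $p$ is rational, and (9) gives $\Phi(x(t))\asymp r(t)^p$. Define

$$u=\frac xr,\qquad q=\frac{\Phi(x)}{r^p},\qquad\xi=-\frac{\dot x}{r^{p-1}},\qquad\zeta=\xi-\langle\xi,u\rangle u.$$

Lemma 3.1(iii) gives $\|\dot x(t)\|\le2h_\nu/r_\nu$ on $[t_{\nu+1},t_{\nu+2}]$. The subgradient inequality, tested at $0$, gives $q\le\langle\xi,u\rangle$. Thus there is $\Lambda$ such that, for $t$ near $T$,

$$\Lambda^{-1}\le q\le\langle\xi,u\rangle\le\|\xi\|\le\Lambda. \tag{10}$$

**Step 2: a subanalytic limit set.** Let $|\Phi(y)-P(y)|\le C_1\|y\|^K$ for $\|y\|\le\delta$. For $0<r\le\delta$, let $Z_r$ be the set of triples $(u,q,\xi)$ with $\|u\|=1$, $0\le q\le\Lambda$ and $\|\xi\|\le\Lambda$ that satisfy

$$|P(ru)-qr^p|\le C_1r^K, \tag{11}$$

$$P(y)+C_1\|y\|^K\ge qr^p+r^{p-1}\langle\xi,y-ru\rangle\quad\text{for all }\|y\|\le\delta. \tag{12}$$

This family is subanalytic. By convexity of $\Phi$, the triple of the state belongs to $Z_{r(t)}$ for $t$ near $T$.

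Let $Z_0$ be the set of all limits of sequences $z_\nu\in Z_{\rho_\nu}$ with $\rho_\nu\downarrow0$. It is nonempty, compact and subanalytic. The subanalytic function $r\mapsto\sup_{z\in Z_r}d_{Z_0}(z)$ tends to $0$ by compactness. Hence there is $\eta>0$ such that, for small $r$,

$$d_{Z_0}(z)\le Cr^\eta\qquad(z\in Z_r). \tag{13}$$

For $z\in Z_0$, the subanalytic function $r\mapsto d_{Z_r}(z)$ has lower limit $0$, and therefore tends to $0$. So there are $z(r)\in Z_r$ with $z(r)\to z$ as $r\downarrow0$.

Take two points $(u,q,\xi)$ and $(\bar u,\bar q,\bar\xi)$ of $Z_0$, with such approximations, and let $s>0$. Apply (12) to the first approximation at radius $r$, with $y=sr\,\bar u(sr)$. Bound $P(y)$ by (11) at radius $sr$. Dividing by $r^p$ and using $p<K$, we obtain in the limit

$$s^p\bar q\ge q+\langle\xi,s\bar u-u\rangle. \tag{14}$$

When the two points coincide, equality holds at $s=1$. Differentiation at $s=1$ shows that $\langle\xi,u\rangle=pq$ on $Z_0$. By (13), along the state,

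$$\langle\xi,u\rangle=pq+O(r^\eta). \tag{15}$$

**Step 3: convergence of $q$.** Introduce the time $\tau$ by $d\tau=r^{p-2}dt$. Almost everywhere,

$$\frac{d\log r}{d\tau}=-\langle\xi,u\rangle,\qquad\frac{du}{d\tau}=-\zeta,\qquad\frac{dq}{d\tau}=-\|\zeta\|^2-\langle\xi,u\rangle\big(\langle\xi,u\rangle-pq\big). \tag{16}$$

By (10), $\tau\to\infty$ as $t\uparrow T$, and $r^\eta\le Ce^{-\kappa\tau}$ for some $\kappa>0$. By (15), a sufficiently large constant $B$ satisfies

$$\frac d{d\tau}\big(q+Be^{-\kappa\tau}\big)\le-\|\zeta\|^2-e^{-\kappa\tau}. \tag{17}$$

Therefore $q$ tends to some $a\ge\Lambda^{-1}$, and $W=q-a+Be^{-\kappa\tau}$ is positive and decreases to $0$.

**Step 4: convergence of $u$.** We claim that there is $\vartheta\in[1/2,1)$ such that

$$|q-a|^\vartheta\le C\|\zeta\|\quad\text{at all points of $Z_0$ with $q$ near $a$}. \tag{18}$$

Fix a sign. The slices $Z_0\cap\{q=a\pm\varepsilon\}$ are either empty for all small $\varepsilon>0$, or nonempty for all of them. In the second case, select subanalytically a point of each slice that minimizes $\|\zeta\|$. Its component $u(\varepsilon)$ is bounded, so the Puiseux expansion gives $\|u'(\varepsilon)\|\le C\varepsilon^{-\vartheta}$ for some $\vartheta\in[1/2,1)$.

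By (14) with $s=1$, the function $\varepsilon'\mapsto q(\varepsilon')-\langle\xi(\varepsilon),u(\varepsilon')\rangle$ is minimal at $\varepsilon'=\varepsilon$. Hence $\pm1=\langle\xi,u'\rangle=\langle\zeta,u'\rangle$, which proves (18).

Along the state, put $G=\|\zeta\|+e^{-\kappa\tau/2}$. Combining (13), (18) and $\vartheta\ge1/2$, we get $|q-a|^\vartheta\le CG$ and $W^\vartheta\le CG$ for large $\tau$. By (17), $dW/d\tau\le-G^2/2$. Hence $d(W^{1-\vartheta})/d\tau\le-cG$, and

$$\int^\infty\|\zeta\|\,d\tau<\infty,\qquad\int^\infty|q-a|\,d\tau<\infty. \tag{19}$$

By (16), $u$ converges to a unit vector $v$.

**Step 5: rate and velocity.** If $p\ne2$, then $\frac d{dt}r^{2-p}=(p-2)\langle\xi,u\rangle\to p(p-2)a$. Integration gives the formulas in Definition 4.1. If $p=2$, then $\tau-t$ is constant, and (15), (16) and (19) show that $\log r+2at$ has a finite limit.

Finally, fix $\varepsilon>0$. By (19), for every large $\tau$ there is $\tau'\in[\tau-\varepsilon,\tau]$ with $\|\zeta(\tau')\|\le\varepsilon$. The speed $r^{p-1}\|\xi\|$ is nonincreasing, so

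$$\|\xi(\tau)\|\le e^{(p-1)\Lambda\varepsilon}\|\xi(\tau')\|\le e^{(p-1)\Lambda\varepsilon}\big(pa+\varepsilon+o(1)\big).$$

Thus $\limsup\|\xi\|\le pa$. Since $\langle\xi,u\rangle\to pa$, we conclude that $\xi\to pa\,v$. This proves (A). ∎

### 6.2. The proof of Proposition 4.1

If $K=\infty$, replace it by a finite integer larger than $\max\{p,2\}$. Note that $p>1$, because $1\in\Sigma(0)$.

Inactive functions are negative near $0$, so $i$ will range over the active ones. Write $\phi_i=\ell_i+R_i$, where $\ell_i$ is the derivative of $\phi_i$ at $0$. Then $R_i$ is convex and nonnegative, and $R_i(0)=0$.

**Step 1: separation of scales.** After passing to a subsequence,

$$x_\nu=\alpha_1v_1+\dots+\alpha_dv_d.$$

Here $v_1=v,v_2,\dots,v_d$ are fixed orthonormal vectors of $V$. The coefficients $\alpha_j>0$ depend on $\nu$, and $\alpha_{j+1}/\alpha_j\to0$. To obtain this, subtract from $x_\nu$ its component along $v_1$. If the remainder vanishes along a subsequence, stop. Otherwise extract a limiting direction of the remainder and repeat.

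We may also assume that the limits $\omega_j=\lim\log\alpha_j/\log\alpha_1$ exist. They satisfy $1=\omega_1\le\dots\le\omega_d\le\infty$.

By Taylor's formula, either $R_i(sv_j)\asymp|s|^{k_{ij}}$ for small $|s|$, where $k_{ij}$ is a contact order, or $R_i(sv_j)=O(|s|^K)$. In the second case put $k_{ij}=\infty$. We claim that, along a further subsequence,

$$\alpha_j^{k_{ij}}\le C\big(R_i(x_\nu)+\alpha_1^K\big)\quad\text{whenever }k_{ij}<\infty. \tag{20}$$

Fix $i$ with some $k_{ij}$ finite, and let $Q_\nu$ be the largest of the numbers $\alpha_j^{k_{ij}}$ with $k_{ij}<\infty$. We may assume that their ratios to $Q_\nu$ converge. Let $J$ be the set of indices for which the limit is positive. The orders $k_{ij}$, $j\in J$, are pairwise distinct, since $\alpha_{j+1}/\alpha_j\to0$. Let $j_*\in J$ have the smallest order, $k_*$.

For $0<s\le1$, Jensen's inequality gives

$$d\,R_i\Big(\frac{s\alpha_{j_*}v_{j_*}}d\Big)\le R_i(sx_\nu)+\sum_{j\ne j_*}R_i(-s\alpha_jv_j).$$

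Since $R_i(sx_\nu)\le R_i(x_\nu)$, it follows that

$$cs^{k_*}Q_\nu\le R_i(x_\nu)+Cs^{k_*+1}Q_\nu+o(Q_\nu)+C\alpha_1^K,$$

with $c,C$ independent of $s$. A small fixed $s$ gives (20).

**Step 2: inequalities between exponents.** By (6), $\ell_i(x_\nu)+R_i(x_\nu)\le C\alpha_1^p$. Together with (20), this gives

$$\ell_i(x_\nu)\le C\alpha_1^p,\qquad\alpha_j^{k_{ij}}\le C\big(\alpha_1^p+|\ell_i(x_\nu)|\big)\quad(k_{ij}<\infty). \tag{21}$$

Let $D=\{j:\omega_j<p\}$. This is an initial segment of $\{1,\dots,d\}$ containing $1$. We divide the indices $i$ into two types.

*Type I: $\ell_i(v_j)\ne0$ for some $j\in D$.* Let $j(i)$ be the first such index. Then $\ell_i(x_\nu)\sim\ell_i(v_{j(i)})\alpha_{j(i)}$ and $\alpha_1^p=o(\alpha_{j(i)})$. So (21) yields

$$\ell_i(v_{j(i)})<0,\qquad\omega_{j(i)}\le k_{ij}\omega_j\quad(j\in D). \tag{22}$$

*Type II: $\ell_i(v_j)=0$ for all $j\in D$.* Then $|\ell_i(x_\nu)|=O(\alpha_1^{p-\varepsilon})$ for every $\varepsilon>0$. So (21) yields

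$$k_{ij}\omega_j\ge p\quad(j\in D). \tag{23}$$

**Step 3: integer exponents.** Form a directed graph on $D$ with two kinds of edges.

- For $j'<j$, there is an edge $j\to j'$ of weight $1$.
- For $i$ of Type I and $k_{ij}<\infty$, there is an edge $j\to j(i)$ of weight $k_{ij}$, labeled $i$.

Let $\mu_j$ be the least product of the weights along a path from $1$ to $j$, with $\mu_j=\infty$ if there is no path. The empty path gives $\mu_1=1$. By construction,

$$2\le\mu_2\le\mu_3\le\cdots,\qquad\mu_{j(i)}\le k_{ij}\mu_j\quad(i\text{ of Type I},\ j\in D). \tag{24}$$

By (22), each edge $j\to j'$ of weight $k$ satisfies $\omega_{j'}\le k\omega_j$. Hence $\mu_j\ge\omega_j$.

A finite $\mu_j$ is attained on a path without repeated vertices. This path has at most $d-1$ edges. Its labels are distinct, because a label determines the head of its edge, and they are all of Type I.

Consequently, for $i$ of Type II, every finite product $k_{ij}\mu_j$ belongs to $\Sigma(0)$. It is at least $p$ by (23), and it differs from $p$ because $p\notin\Sigma(0)$. Therefore

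$$p':=\min\big(\{K\}\cup\{k_{ij}\mu_j:i\text{ of Type II},\ j\in D\}\big)>p.$$

**Step 4: the arc.** Put

$$\gamma(r)=\sum_{j\in D,\ \mu_j<\infty}c_jr^{\mu_j}v_j,$$

with $c_1=1$ and the other $c_j>0$ to be chosen. By (24), $\gamma(r)=rv+O(r^2)$. Jensen's inequality gives, for small $r$,

$$R_i(\gamma(r))\le C_0\sum_{j:\ k_{ij}\mu_j<\infty}c_j^{k_{ij}}r^{k_{ij}\mu_j}+O(r^K), \tag{25}$$

where $C_0$ does not depend on the $c_j$.

If $i$ is of Type II, then $\ell_i(\gamma)=0$, and so $\phi_i(\gamma(r))=O(r^{p'})$.

If $i$ is of Type I and $\mu_{j(i)}=\infty$, then (24) shows that $\ell_i(\gamma)=0$ and that the sum in (25) is empty. So $\phi_i(\gamma(r))=O(r^K)$.

If $i$ is of Type I and $\mu=\mu_{j(i)}<\infty$, then (24) and (25) give

$$\phi_i(\gamma(r))\le r^\mu\big(\Gamma_i+o(1)\big)+O(r^K),$$

where

$$\Gamma_i=\sum_{j\ge j(i):\ \mu_j=\mu}c_j\ell_i(v_j)+C_0\sum_{j:\ k_{ij}\mu_j=\mu}c_j^{k_{ij}}.$$

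The second sum involves only indices with $\mu_j<\mu$. If $j(i)=1$, then $\Gamma_i=\ell_i(v_1)<0$.

Choose the remaining $c_j$ in order of increasing $\mu_j$, and from the last index to the first among indices with equal $\mu_j$. When $c_j$ is chosen, all other terms of each $\Gamma_i$ with $j(i)=j$ are already fixed. Since $\ell_i(v_j)<0$ by (22), a large $c_j$ makes all these $\Gamma_i$ negative.

Thus $\phi_i(\gamma(r))_+=O(r^{p'})$ for all $i$, and (6) completes the proof. ∎

### 6.3. The proof of Theorem 4.3

Remark 2 shows that (a) implies (b). Assume (b), so that every state has an order.

Put $z_0=0$, and let $H\subset L$ be the linear span of $M$. Choose $\rho>0$ such that $M$ contains all points of $H$ of norm at most $2\rho$. For $z\in H$ with $\|z\|\le\rho$ and $y\in H^\perp$, convexity gives

$$\Phi(y/2)\le\Phi(z+y)\le\Phi(2y). \tag{26}$$

If $H=\mathbb R^n$, set $p_*=1$ and go to Step 3. Estimate (27) below is trivial in that case.

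**Step 1: states of order at least $p_*$.** Choose a finite $1/8$-net of the unit sphere of $H^\perp$. Apply Lemma 3.3 with $V=H^\perp$ and $K=\infty$. Let $p_*\in[1,\infty]$ be the largest $p_v$, attained at $v_*$.

Consider the open set of initial points of sufficiently small norm whose component $y_0$ in $H^\perp$ is nonzero and satisfies $\|y_0/\|y_0\|-v_*\|<1/8$. A state starting there stays in the ball of radius $\rho$, where $d_M=d_H$.

Let $t_\nu$ be the first time at which $d_H=r_\nu=2^{-\nu}\|y_0\|$, and put $h_\nu=\Phi(x(t_\nu))$. Choose a net point $v_\nu$ within $1/8$ of the direction of the $H^\perp$-component of $x(t_\nu)$, with $v_0=v_*$. Apply Lemma 3.1(i) to the points $\pi_Hx(t_\nu)+y$, where $y\in H^\perp$ and $\|y-r_\nu v_\nu\|\le r_\nu/8$. With (26), this gives

$$w_{v_{\nu+1}}(r_\nu/4)\le h_{\nu+1}\le w_{v_\nu}(2r_\nu).$$

If $r_0$ is small enough, these inequalities force $p_{v_{\nu+1}}\ge p_{v_\nu}$ for all $\nu\ge0$. Hence $p_{v_\nu}=p_*$ throughout, and $h_\nu=O(r_\nu^N)$ for every finite $N\le p_*$. By (5), the order of the state is at least $p_*$. In particular, $p_*<\infty$.

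**Step 2: growth transverse to $M$.** By the definition of $p_*$, we have $\Phi(y)\ge c\|y\|^{p_*}$ for small $y\in H^\perp$. For $x$ in a bounded set, apply (26) to $sx$, with a small fixed $s>0$, and use $\Phi(sx)\le\Phi(x)$. We obtain

$$d_H^{p_*}\le C\Phi\quad\text{on bounded sets}. \tag{27}$$

Let $y_r$ attain $w_{v_*}(r)$, so that $\|y_r\|\asymp r$ and $\Phi(y_r)\asymp r^{p_*}$. For $z\in M$ and fixed $s\in(0,1)$, the point $(1-s)z+sy_r$ satisfies $\Phi=O(r^{p_*})$ and $d_M\ge csr$. Such points lie in any given neighborhood of $z$ when $s$ and $r$ are small. Thus no bound $\Phi\ge c\,d_M^p$ with $p<p_*$ holds near $z$.

Suppose $p_*\notin\Sigma(0)$. Then $p_*>1$, and (4) gives $d_L(y_r)=O(r^{p_*})$. The points $\pi_Ly_r$ lie in $V=L\cap H^\perp$, have norm $\asymp r$, and satisfy $\Phi=O(r^{p_*})$. Proposition 4.1 then produces an arc in $H^\perp$ that violates (27). Hence $p_*\in\Sigma(0)$.

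**Step 3: the description of $M$ inside $H$.** Let $I$ be the set of indices active at $0$. For $i\in I$, the function $\phi_i$ vanishes on $M$, because $0$ is a relative interior point. Put

$$M'=\{x\in H:\phi_i(x)\le0\text{ for all }i\notin I\}\supset M.$$

We show that $M'=M$. Otherwise, the segment from $0$ to a point of $M'\setminus M$ leaves $M$ at a point $z$, where $\phi_i(z)<0$ for all $i\notin I$. For $i\in I$, all derivatives of $\phi_i|_H$ vanish on $M$, which is the closure of its relative interior. Taylor's formula and (6) give $\delta>0$ such that, for every $N$,

$$\Phi(y)\le C_N\,d_M(y)^N\qquad(y\in H,\ \|y-z\|\le\delta). \tag{28}$$

Start a state at a point $x_0\in H\setminus M$ very close to $z$. The state and its projection on $H$ stay within $\delta$ of $z$. Let $x_\nu$ be its first point with $d_M=r_\nu=2^{-\nu}d_M(x_0)$.

We claim that $d_H(x_\nu)\le r_\nu/4$ for all $\nu$. This holds for $\nu=0$. If it holds for $\nu$, then Lemma 3.1(i) and (28) give

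$$\Phi(x_{\nu+1})\le\Phi(\pi_Hx_\nu)\le C_Nr_\nu^N. \tag{29}$$

Taking $N=2p_*$ and using (27), we get $d_H(x_{\nu+1})\le Cr_\nu^2\le r_{\nu+1}/4$, provided $r_0$ is small. This proves the claim.

So (29) holds for all $\nu$ and $N$. By (5), this is impossible for a state that has an order. Hence $M'=M$.

**Step 4: conclusion.** Apply Lemma 2.2 to $M'$ in $H$, with strictly feasible point $0$. Together with (6) and (27), it gives, on bounded sets,

$$d_M(x)\le d_H(x)+C\max_{i\notin I}\phi_i(\pi_Hx)_+\le C\big(d_H(x)+\Phi(x)\big)\le C\Phi(x)^{1/p_*}.$$

Lemma 2.3 and Step 2 now yield (a) and assertion 1. Assertion 2 follows from (8), and assertion 3 then follows from Step 1. When $H=\mathbb R^n$, the exponent is $0$, and every state starting in the open set $\mathbb R^n\setminus M$ has order $1$. ∎

## References

arXiv:2612.33902 (2026). *Non-oscillation of gradient trajectories for definable potentials.* Preprint.

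arXiv:2612.36997 (2026). *Error bound for convex inequality systems via error-bound residual functions.* Preprint.

Azagra, D., & Ferrera, J. (2002). Every closed convex set is the set of minimizers of some $C^\infty$-smooth convex function. *Proceedings of the American Mathematical Society*, 130, 3687–3692.

Bolte, J., Daniilidis, A., & Lewis, A. (2007). The Łojasiewicz inequality for nonsmooth subanalytic functions with applications to subgradient dynamical systems. *SIAM Journal on Optimization*, 17, 1205–1223.

Bolte, J., Nguyen, T. P., Peypouquet, J., & Suter, B. W. (2017). From error bounds to the complexity of first-order descent methods for convex functions. *Mathematical Programming*, 165, 471–507.

Borwein, J. M., Li, G., & Yao, L. (2014). Analysis of the convergence rate for the cyclic projection algorithm applied to basic semialgebraic convex sets. *SIAM Journal on Optimization*, 24, 498–527.

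Brezis, H. (1973). *Opérateurs maximaux monotones et semi-groupes de contractions dans les espaces de Hilbert.* North-Holland.

Choi, B., & Hung, P.-K. (2024). Thom's gradient conjecture for nonlinear evolution equations. arXiv:2405.17510.

Daniilidis, A., Haddou, M., & Ley, O. (2022). A convex function satisfying the Łojasiewicz inequality but failing the gradient conjecture both at zero and infinity. *Bulletin of the London Mathematical Society*, 54, 590–608.

Daniilidis, A., Ley, O., & Sabourau, S. (2010). Asymptotic behaviour of self-contracted planar curves and gradient orbits of convex functions. *Journal de Mathématiques Pures et Appliquées*, 94, 183–199.

Do, T., Jentzen, A., & Kuckuck, B. (2026). On the gradient conjecture at infinity: Finite spherical length for gradient trajectories of definable potentials. arXiv:2610.29211.

van den Dries, L., & Miller, C. (1996). Geometric categories and o-minimal structures. *Duke Mathematical Journal*, 84, 497–540.

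Forti, M., Nistri, P., & Quincampoix, M. (2006). Convergence of neural networks for programming problems via a nonsmooth Łojasiewicz inequality. *IEEE Transactions on Neural Networks*, 17, 1471–1486.

Kurdyka, K., Mostowski, T., & Parusiński, A. (2000). Proof of the gradient conjecture of R. Thom. *Annals of Mathematics*, 152, 763–792.

Manselli, P., & Pucci, C. (1991). Maximum length of steepest descent curves for quasi-convex functions. *Geometriae Dedicata*, 38, 211–227.

Qin, S., Liu, Y., Xue, X., & Wang, F. (2016). A neurodynamic approach to convex optimization problems with general constraint. *Neural Networks*, 84, 113–124.

Schulz, H. (1991). Convex hypersurfaces of finite type and the asymptotics of their Fourier transforms. *Indiana University Mathematics Journal*, 40, 1267–1275.

Wang, T., & Pang, J.-S. (1994). Global error bounds for convex quadratic inequality systems. *Optimization*, 31, 1–12.
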